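# Quantifying Privacy in Hybrid Quantum Learning through an Exact Exchange Rate between Quantum and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid quantum learning model hides its input behind two kinds of noise: Gaussian noise added on purpose, and the noise of the gates that encode the data. We determine exactly how much Gaussian noise the combination is worth. The result covers every finite-dimensional noisy encoding gate, in the worst case over all circuits, for input changes that are small in each coordinate.

At every Rényi order $\alpha\ge1$, many such gates are exactly as private as a Gaussian mechanism whose variance $v_\alpha$ is given by a concave program over the inputs of one gate. For $(\varepsilon,\delta)$-differential privacy, the exact exponent of $\delta$ is set by $v_\infty$. For depolarizing and dephasing noise we obtain the entire limiting privacy curve. Amplitude damping, which alone gives no Rényi privacy, turns a small Gaussian variance $\sigma^2$ into $(1+o(1))\,\sigma^2\ln(1/\sigma)$. The same formula gives the leading term of the regularized relative entropy between nearby quantum channels.

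## 1 Introduction

Quantum machine learning (QML) models load classical data through gates, and these gates are noisy. Their noise can supply differential privacy (DP) [2–4]. Ngo et al. [1] asked how it composes with a classical mechanism placed in front of the circuit, and how much classical noise can then be dropped. For global depolarizing noise of strength $\eta$ on $n$ qubits, their mechanism HYPER-Q improves the failure probability $\delta$ to $[(1-\eta)\delta-\eta(e^\varepsilon-1)2^{-n}]_+$.

The underlying question remains open for three reasons. First, hardware noise acts gate by gate, and independent noise depolarizes all $n$ qubits only with probability $\eta^n$. Second, Gaussian variance enters the exponent of $\delta$, so a constant factor on $\delta$ saves a vanishing fraction of it as $\delta\to0$. Third, a trained circuit may entangle the gates, use ancillas and correct errors. An exact answer needs a bound for all such circuits and a circuit that meets it.

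**Contributions.**

**(i) Effective Variance.** We define a variance $v_\alpha$ for any noisy encoding gate, with or without Gaussian noise in front (Definition 4.1).

**(ii) Privacy Guarantee Analysis.** We prove three results, each with a matching attack.

- First (Theorem 4.2): the worst-case Rényi privacy loss is that of Gaussian noise of variance $v_\alpha$, with no dependence on the width or depth of the circuit.
- Second (Theorem 4.5): the failure probability has exactly the exponent of Gaussian noise of variance $v_\infty$.
- Third (Theorems 4.6 and 4.7): we evaluate $v_\alpha$ for the single-qubit versions of the three noise models in [1]. For depolarizing and dephasing noise we find the limiting $\delta$ at every $\varepsilon$.

**(iii) Utility Analysis.** At equal worst-case privacy, quantum noise never leaves more Fisher information than Gaussian noise does. Dephasing has no gap between the two, while depolarizing noise has a strict one (Proposition 4.8).

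The guarantees are asymptotic in the per-coordinate change, which is the regime of $\ell_\infty$ perturbations of high-dimensional data. We do not claim exactness for a large change in a single coordinate.

## 2 Preliminary

### 2.1 Quantum Information Basics

**Notation.** Circuit registers are finite-dimensional and logarithms are natural. We write $a^*$ for the adjoint, $\|a\|$ for the operator norm and $\|a\|_p$ for the Schatten norms.

**Quantum Channels.** A channel with linearly independent Kraus operators $K_j$ has the isometry $V=\sum_jK_j\otimes|j\rangle$ from its input $A$ to its output $B$ and environment $E$. For an operator $a$ on $E$, put
$$\Gamma(a)=V^*aV,\qquad \mathcal K=\ker\Gamma .$$
Thus $\mathcal K$ consists of the environment operators with mean zero on every input. An input $\rho$ gives the environment state $\tau$ defined by $\operatorname{Tr}\tau a=\operatorname{Tr}\rho\,\Gamma(a)$. By linear independence, $\rho>0$ implies $\tau>0$.

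### 2.2 Differential Privacy

A mechanism $x\mapsto\rho_x$ is $(\varepsilon,\delta)$-DP under every measurement exactly when, for all adjacent $x,x'$ [4],
$$\mathrm{HS}_\varepsilon(\rho_x\|\rho_{x'}):=\operatorname{Tr}(\rho_x-e^\varepsilon\rho_{x'})_+\le\delta .$$
Rényi DP bounds the sandwiched divergence
$$D_\alpha(\rho\|\rho')=\frac{\ln Q_\alpha}{\alpha-1},\qquad Q_\alpha=\operatorname{Tr}\Big(\rho'^{\frac{1-\alpha}{2\alpha}}\rho\,\rho'^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha ,$$
where $D_1$ is the relative entropy.

**Gaussian Mechanism.** Noise of variance $v$, on inputs at $\ell_2$ distance $\mu$, gives
$$D_\alpha=\frac{\alpha\mu^2}{2v},\qquad \delta=\exp\Big(-(1+o(1))\frac{\varepsilon^2v}{2\mu^2}\Big)\quad\text{as }\mu\to0. \tag{1}$$

## 3 Related Works

**Differential Privacy in Quantum Settings.** Most analyses bound how a noise layer contracts a pair of states [1–5]. Recent work gives the exact pure-DP threshold of local depolarizing noise, which grows linearly in the number of qubits [6], and a semidefinite program for pure DP against entangled adversaries [7]. The Fisher information of a fixed embedding is used to shape noise in [8]. These works do not determine the Gaussian equivalent of gate noise.

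The width-independent dephasing bound in [1, Theorem 4.9] fails for three qubits. Majority vote leaves the encodings $|+\rangle^{\otimes3}$ and $|-\rangle^{\otimes3}$ at trace distance $(3\lambda-\lambda^3)/2>\lambda$, where $\lambda=|1-2\eta|\in(0,1)$. Theorem 4.7 gives a width-independent guarantee in its place.

**Quantum Metrology.** The exact many-gate Fisher information is known for the two extreme quantum metrics: the symmetric logarithmic derivative (SLD) [9–11] and the right logarithmic derivative (RLD) [12]. Privacy is governed by the metrics between them, for which we know of no earlier many-gate formula. Our attack uses the metrological idea of suppressing the fluctuations of the probe. The Gaussian limit in Theorem 4.7 is a counterpart, for adaptively used channels, of local asymptotic normality for states [13].

**Channel Divergences.** The best adaptive rate for $D_\alpha$ is a regularized channel divergence, which is not additive in general [14, 15]. Its continuity at $\alpha=1$ and efficient approximation in fixed dimension were established recently [16, 17]. We compute its leading term for nearby channels. We use Beigi's interpolation method [18] and the Pusz–Woronowicz idea of taking a function of two quadratic forms [19].

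## 4 Hybrid Noise-Added Mechanism

### 4.1 Mechanism Overview

**Noisy Encoding Gate.** A feature $y\in\mathbb R$ receives fresh Gaussian noise, is encoded by a Hermitian generator $H$, and passes through a noise channel $\mathcal N$:
$$\mathcal G_y(\rho)=\mathbb E_{\xi\sim N(0,\sigma^2)}\,\mathcal N\big(e^{-i(y+\xi)H}\rho\,e^{i(y+\xi)H}\big),\qquad \sigma\ge0 .$$

**Circuit.** On features $x\in\mathbb R^n$, a circuit applies $\mathcal G_{x_1},\dots,\mathcal G_{x_n}$ in turn and outputs a state $\rho_x$. Its initial state, its ancillas and all its other channels are arbitrary, but independent of $x$.

**Adjacency.** Inputs are $\mu$-adjacent if $\|x-x'\|_\infty\le\mu/\sqrt n$, so that $\|x-x'\|_2\le\mu$. We write $\varepsilon_n(\alpha,\mu)$ and $\delta_n(\varepsilon,\mu)$ for the suprema of $D_\alpha$ and $\mathrm{HS}_\varepsilon$ over all circuits and all $\mu$-adjacent inputs.

**Score Operator.** Let $V$, $\Gamma$ and $\mathcal K$ belong to $\mathcal G_0$. Suppose the span of the Kraus operators is closed under right multiplication by $H$. This always holds when $\sigma>0$, since the span is then generated by the Kraus operators of $\mathcal N$ multiplied by all $e^{-i\xi H}$.

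Then $VH=hV$ for an operator $h$ on $E$, and
$$\mathcal G_\theta(\rho)=\operatorname{Tr}_E[T_\theta V\rho V^*],\qquad T_\theta=e^{i\theta h^*}e^{-i\theta h}=I+\theta L+\theta^2L'+O(\theta^3). \tag{2}$$
Trace preservation gives $\Gamma(T_\theta)=I$, so $L,L'\in\mathcal K$. We assume $L=i(h^*-h)\neq0$, since otherwise the gate ignores its feature.

If the span is not closed under $H$, the support of the Choi matrix changes for all small $\theta\ne0$. Then $D_\alpha=\infty$ on a maximally entangled input, and we set $v_\alpha=0$ for $\alpha\geq 1$. The theorems below concern the closed case.

### 4.2 Differential Privacy Bound

For $p,q>0$, define the mean
$$m_\alpha(p,q)=\sqrt{pq}\;\frac{\operatorname{shc}\big((1-\frac1\alpha)s\big)}{\operatorname{shc}(s/\alpha)},\qquad s=\tfrac12\ln\frac pq,\quad \operatorname{shc}s=\frac{\sinh s}{s}.$$
It is the harmonic mean at $\alpha=\frac12$, the geometric mean at $\alpha=2$, and the logarithmic mean $(p-q)/\ln(p/q)$ at $\alpha=\infty$.

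An input $\rho>0$ gives two inner products on $\mathcal K$:
$$p(a,b)=\operatorname{Tr}\tau a^*b,\qquad q(a,b)=\operatorname{Tr}\tau\, ba^* .$$
Diagonalize them simultaneously. This gives a unique finite decomposition $L=\sum_{r>0}L_r$, with $L_r\in\mathcal K$, such that
$$q(a,L_r)=r\,p(a,L_r)\qquad\text{for all }a\in\mathcal K. \tag{3}$$
The $L_r$ are orthogonal in both inner products, and $L_r^*=L_{1/r}$. For the nonzero components put $p_r=p(L_r,L_r)$ and $q_r=q(L_r,L_r)$. Then $q_r=rp_r=p_{1/r}$.

**Definition 4.1 (Effective Variance).** For $\alpha\in\{\frac12\}\cup[1,\infty]$,
$$J_\alpha(\rho)=\sum_rm_\alpha(p_r,q_r),\qquad J_\alpha=\sup_{\rho>0}J_\alpha(\rho),\qquad v_\alpha=1/J_\alpha .$$

The function $J_\alpha(\rho)$ is concave (Lemma B.1). Diagonalizing on all operators of $E$ would give the information leaked by one isolated gate. Restricting to $\mathcal K$ accounts for everything that entanglement and adaptivity add. All proofs are in Appendix B.

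#### 4.2.1 First Analysis — The Exact Privacy Loss

**Theorem 4.2 (Exact Rényi Privacy).** Let $1\le\alpha<\infty$.

(a) For every $c>J_\alpha$ there is $\theta_0>0$ such that, for every $n$ and every circuit,
$$\|x-x'\|_\infty\le\theta_0\quad\Longrightarrow\quad D_\alpha(\rho_x\|\rho_{x'})\le\frac{\alpha c}{2}\|x-x'\|_2^2 .$$

(b) For every $\mu>0$,
$$\lim_{n\to\infty}\varepsilon_n(\alpha,\mu)=\frac{\alpha\mu^2}{2v_\alpha}.$$
The limit is already reached by circuits that apply all gates in parallel.

Two consequences follow. The first answers the composition question of [1].

**Corollary 4.3.** Let $v_\alpha^0$ be the effective variance at $\sigma=0$. Then $v_\alpha\ge\sigma^2+v_\alpha^0$ for $1\le\alpha\le\infty$.

**Corollary 4.4.** Let $\mathcal G_\theta$ be any $C^3$ family of channels whose Choi matrices are supported within that of $\mathcal G_0$. Define $T_\theta$ by the first identity in (2), and let $L$ be its derivative at $0$. For $1\le\alpha<\infty$, the regularized channel divergence satisfies
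$$\lim_{n\to\infty}\frac1n\sup_\psi D_\alpha\big(\mathcal G_\theta^{\otimes n}(\psi)\,\|\,\mathcal G_0^{\otimes n}(\psi)\big)=\frac\alpha2J_\alpha\theta^2+o(\theta^2),$$
where $\psi$ may include a reference system.

#### 4.2.2 Second Analysis — The Exact Exponent of the Failure Probability

**Theorem 4.5 (Exact Gaussian Calibration).** If $\varepsilon>\mu^2/(2v_\infty)$, then
$$\limsup_n\delta_n(\varepsilon,\mu)\le\exp\Big[-\frac{v_\infty}{2\mu^2}\Big(\varepsilon-\frac{\mu^2}{2v_\infty}\Big)^2\Big].$$
For fixed $\varepsilon>0$ and $\mu\to0$, both $\liminf_n\delta_n$ and $\limsup_n\delta_n$ equal
$$\exp\Big(-(1+o(1))\frac{\varepsilon^2v_\infty}{2\mu^2}\Big).$$

By comparison with (1), $v_\infty$ is the Gaussian variance that the hybrid noise replaces. No larger value is valid for all circuits.

#### 4.2.3 Third Analysis — Qubit Noise Channels

Let $H=Z/2$ and
$$\mathcal G_0\begin{pmatrix}\rho_{00}&\rho_{01}\\ \rho_{10}&\rho_{11}\end{pmatrix}=\begin{pmatrix}u\rho_{00}+(1-w)\rho_{11}&\lambda\rho_{01}\\ \lambda\rho_{10}&(1-u)\rho_{00}+w\rho_{11}\end{pmatrix},\qquad 0<\lambda^2<uw .$$

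| Noise | $u$ | $w$ | $\lambda e^{\sigma^2/2}$ |
|---|---|---|---|
| Depolarizing | $1-\eta/2$ | $1-\eta/2$ | $1-\eta$ |
| Dephasing | $1$ | $1$ | $1-2\eta$ |
| Generalized amplitude damping (probability $\eta$, excited population $b$) | $1-\eta b$ | $1-\eta(1-b)$ | $\sqrt{1-\eta}$ |

For $0<s<1$, put
$$\mathsf R_s=\frac{\lambda^2(su+(1-s)w)}{uw-\lambda^2},\qquad \mathsf S_s=\frac{4\lambda^2}{\frac{w-\lambda^2}{s}+\frac{u-\lambda^2}{1-s}},\qquad \beta_s=\sqrt{1-\mathsf S_s/\mathsf R_s}.$$

**Theorem 4.6 (Qubit Noise).** We have
$$J_\alpha=\sup_s\mathsf R_s\,m_\alpha(1+\beta_s,1-\beta_s).$$
If $u=w$, the supremum is attained at $s=\frac12$.

For $u=w$ we drop the subscript $s=\frac12$ and define a limiting model $\phi_\mu$.

- If $\beta>0$, it is the thermal state of one bosonic mode with mean photon number $(1-\beta)/(2\beta)$, displaced by the amplitude $\mu\sqrt{\mathsf S/(4\beta)}$.
- If $\beta=0$, it is the normal law $N(\mu\sqrt{\mathsf S},1)$.

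**Theorem 4.7 (Exact Privacy Curve).** If $u=w$, then for all $\varepsilon\ge0$ and $\mu>0$,
$$\lim_{n\to\infty}\delta_n(\varepsilon,\mu)=\mathrm{HS}_\varepsilon(\phi_\mu\|\phi_0).$$

### 4.3 Utility Bound

We measure utility by the Fisher information that the output retains about the features. The first assertion below is the standard metrology bound [9, 10], written in our notation.

**Proposition 4.8.** For every circuit and measurement, the Fisher information of the outcome in a direction $\Delta\in\mathbb R^n$ is at most $\|\Delta\|_2^2/v_{1/2}$. Moreover, $v_{1/2}\ge v_\alpha$ for all $\alpha\ge1$. For qubit noise with $u=w$, equality holds exactly when $u=1$.

The equally private Gaussian mechanism retains $\|\Delta\|_2^2/v_\alpha$. Noise already present in the hardware therefore saves classical noise, but it cannot improve on this Gaussian trade-off.

## 5 Evaluation

We evaluate Theorem 4.6 on the three noise models.

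**Dephasing.** Here $\beta=0$, and at every order
$$v_\alpha=\frac{e^{\sigma^2}}{(1-2\eta)^2}-1 .$$
By Theorem 4.7, the whole limiting privacy curve is Gaussian with this variance.

**Depolarizing Noise.** Here $v_\infty=\operatorname{artanh}\beta/(\beta\mathsf R)$. For $\sigma=0$ and $\eta\to0$, we have $\mathsf R\sim1/\eta$ and $\beta^2\to\frac13$, which gives:

| | RLD value $1/\mathsf R$ | $v_\infty$ | $v_2$ | $v_1$ | SLD value $v_{1/2}$ |
|---|---|---|---|---|---|
| variance $/\,\eta$ | $1$ | $1.141$ | $1.225$ | $1.315$ | $1.5$ |

Calibrating by the RLD value adds more noise than needed. Calibrating by the SLD value violates the privacy target.

**Amplitude Damping.** Take $b=0$ and fix $0<\eta<1$. Without Gaussian noise, $v_\alpha=0$. As $\sigma\to0$, however,
$$v_\alpha=\Theta(\sigma^{2-2/\alpha})\quad(1<\alpha<\infty),\qquad v_\infty=(1+o(1))\,\sigma^2\ln(1/\sigma).$$

To see this, put $p=\mathsf R_s(1+\beta_s)$ and $q=\mathsf R_s(1-\beta_s)=\mathsf S_s/(1+\beta_s)$. For all $s$ we have $p\le2/\sigma^2$ and $q\le4/\eta$. For fixed $s$ we have $p\sim2(s+(1-s)w)/\sigma^2$, while $q$ has a positive limit.

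The mean $m_\alpha$ increases in both arguments. As $p/q\to\infty$, it is asymptotic to $p^{1-1/\alpha}q^{1/\alpha}/(\alpha-1)$, or to $p/\ln(p/q)$ when $\alpha=\infty$. Taking $s$ close to $1$ gives both claims. The gain in Corollary 4.3 can thus be an unbounded factor.

## 6 Conclusion

For changes spread over many coordinates, a single-gate formula gives the Gaussian variance that hybrid noise is worth against all circuits. Two problems remain. One is to find the full privacy curve for non-unital noise. The other is to make the threshold $\theta_0$ explicit.

# Appendix

## A Additional Background

We use the following known results.

**(F1)** For $\alpha\ge1$, $D_\alpha$ is additive, nondecreasing in $\alpha$, and nonincreasing under channels. For $\alpha>1$, $Q_\alpha$ is jointly convex [18, 20].

**(F2)** Let $f$ be a bounded holomorphic matrix function on the strip $0\le\operatorname{Re}z\le1$. If $\|f(iy)\|\le c$ and $\|f(1+iy)\|_2\le c$ for all real $y$, then $\|f(1/\alpha)\|_{2\alpha}\le c$ for $\alpha>1$ [18].

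**(F3)** Let $\varrho_\theta$ be a $C^2$ family of states with constant support. Let $\varrho_j$ be the positive eigenvalues of $\varrho_0$, and write matrices in its eigenbasis. For $1\le\alpha<\infty$ [21],
$$D_\alpha(\varrho_\theta\|\varrho_0)=\frac\alpha2\theta^2g_\alpha(\dot\varrho)+o(\theta^2),\qquad g_\alpha(X)=\sum_{j,k}\frac{m_\alpha(\varrho_j,\varrho_k)}{\varrho_j\varrho_k}|X_{jk}|^2 .$$
These are monotone metrics [21], so the Löwner representation gives probability measures $\pi_\alpha$ on $[0,1]$ with
$$m_\alpha(p,q)=\int\frac{pq}{tp+(1-t)q}\,d\pi_\alpha(t).$$
The representation extends to $\alpha=\infty$ by a weak limit. At $\alpha=\frac12$ it holds with the point mass at $\frac12$.

**(F4)** The function $\operatorname{Tr}X^{1/2}Y^{1/2}$ is jointly concave on positive semidefinite matrices (Lieb's theorem).

## B Technical Proofs

### B.1 Proof of Theorem 4.2(a) and Supporting Lemmas

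Put $\theta=x-x'$ and absorb each rotation $e^{-ix_i'H}$ into the circuit. Dilate all other operations to isometries and keep their environments in the output $O$. This can only increase the divergences.

On input $x'$, the circuit now produces a unit vector $\Psi$ on $OE_1\cdots E_n$. With $\mathbf T=\bigotimes_iT_{\theta_i}$, every operator $M$ on $O$ satisfies
$$\operatorname{Tr}\rho_{x'}M=\langle\Psi,M\Psi\rangle,\qquad \operatorname{Tr}\rho_xM=\langle\Psi,M\mathbf T\Psi\rangle. \tag{4}$$
Let $\tau_n$ be the marginal on $E_1\cdots E_n$. By the Schmidt decomposition, $(\rho_x,\rho_{x'})$ equals $(\tau_n^{1/2}\mathbf T\tau_n^{1/2},\tau_n)$ up to transposition and an isometry. Hence
$$Q_\alpha(\rho_x\|\rho_{x'})=\big\|\mathbf T^{1/2}\tau_n^{1/(2\alpha)}\big\|_{2\alpha}^{2\alpha}. \tag{5}$$
No operation touches $E_i$ after gate $i$. Applying $X_i$ there replaces $V$ by $X_iV$, so
$$\|(X_1\otimes\dots\otimes X_n)\Psi\|^2\le\prod_i\|\Gamma(X_i^*X_i)\|. \tag{6}$$

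**Lemma B.1.** The function $J_\alpha(\rho)$ is concave in $\rho$. The number $J_\alpha$ is finite, nondecreasing and continuous in $\alpha\in[1,\infty]$. Also,
$$J_{1/2}(\rho)=\min\{p(a,a):a\in\mathcal K,\ a+a^*=2L\}. \tag{7}$$

*Proof.* For $0<t<1$, minimizing in each eigenspace gives
$$\sum_r\frac{p_rq_r}{tp_r+(1-t)q_r}=\min_{\substack{a,b\in\mathcal K\\a+b=L}}\Big[\frac{p(a,a)}{1-t}+\frac{q(b,b)}t\Big].$$
This is a minimum of linear functions of $\rho$. At $t=0$ and $t=1$ the left side is the linear function $\operatorname{Tr}\tau L^2$. Integrating against $\pi_\alpha$ proves concavity.

At $t=\frac12$ the minimizer is $a=\sum_r\frac{q_r}{p_r+q_r}L_r$, with $b=a^*$. Rescaling gives (7).

Finally, $m_\alpha(p,1-p)$ extends continuously by $0$ to $p=0,1$, and it is continuous and nondecreasing in $\alpha$. By Dini's theorem, its continuity in $\alpha$ is uniform in $p$. The remaining claims follow from $\sum_r(p_r+q_r)\le2\|L\|^2$. ∎

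Now fix $\alpha>1$ and put $\vartheta=1/\alpha$. Let $\nu$ be the harmonic measure of the strip at $\vartheta$. It has mass $1-\vartheta$ on $\operatorname{Re}z=0$ and mass $\vartheta$ on $\operatorname{Re}z=1$.

An *exponential sum* is a finite sum $\sum_\omega e^{\omega z}a_\omega$ with real $\omega$. Call an exponential sum $A$ *admissible* if its coefficients lie in $\mathcal K$ and
$$A(\vartheta)=0,\qquad A(iy)+A(iy)^*=-L\quad(y\in\mathbb R).$$
Its cost is the positive operator $\mathsf C(A)=\int\Gamma(A^*A)\,d\nu$.

**Lemma B.2.** For every $\kappa>\frac{\alpha-1}2J_\alpha$, some admissible $A$ satisfies $\mathsf C(A)\le\kappa I$.

*Proof.* For $\omega\ne0$, let
$$\varphi_\omega(z)=\frac{e^{\omega z}-e^{\omega\vartheta}}{2\sinh\omega\vartheta}.$$
Then $\varphi_\omega(iy)+\overline{\varphi_{-\omega}(iy)}=-1$. The mean value property gives
$$\int|\varphi_\omega|^2d\nu=\frac{1-\vartheta+\vartheta e^{2\omega}-e^{2\omega\vartheta}}{4\sinh^2\omega\vartheta}. \tag{8}$$

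Fix $\rho>0$ and take $A=\sum_r\varphi_{(\ln r)/2}L_r$. For $r=1$, use $(\varphi_\omega+\varphi_{-\omega})/2$ with $\omega$ small. This $A$ is admissible.

By orthogonality, the components contribute separately to $\operatorname{Tr}\rho\,\mathsf C(A)$. By (8), a pair $\{r,1/r\}$ with $r\neq1$ and $(p,q)=(p_r,q_r)$ contributes
$$\frac{p+q-p^{1-\vartheta}q^\vartheta-p^\vartheta q^{1-\vartheta}}{(p^\vartheta-q^\vartheta)^2/(pq)^\vartheta}=(pq)^\vartheta\,\frac{p^{1-\vartheta}-q^{1-\vartheta}}{p^\vartheta-q^\vartheta}=(\alpha-1)\,m_\alpha(p,q).$$
As $\omega\to0$, the right side of (8) tends to $(\alpha-1)/2$. By convexity, the component $r=1$ therefore contributes at most $(\alpha-1)p_1/2+o(1)$. Thus
$$\inf_A\operatorname{Tr}\rho\,\mathsf C(A)\le\tfrac{\alpha-1}2J_\alpha\qquad\text{for every }\rho>0. \tag{9}$$

Admissible sums form a convex set, and $A\mapsto A^*A$ is operator convex. So $\{\mathsf C(A)+P:A\text{ admissible},\,P\ge0\}$ is convex. If it missed $\kappa I$, separation would give a state $\rho$ with $\operatorname{Tr}\rho\,\mathsf C(A)\ge\kappa$ for all admissible $A$. Mixing $\rho$ slightly with the maximally mixed state would contradict (9). ∎

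**Lemma B.3.** For $\kappa$ as above and small $\theta$, there is a bounded holomorphic $X_\theta$ on the strip with $X_\theta(\vartheta)=T_\theta^{1/2}$ such that, uniformly on each boundary line,
$$\|X_\theta^*X_\theta\|\le1+\kappa\theta^2+O(|\theta|^3)\quad(\operatorname{Re}z=0),$$
$$\|\Gamma(X_\theta^*X_\theta)\|\le1+\kappa\theta^2+O(|\theta|^3)\quad(\operatorname{Re}z=1).$$

*Proof.* Take $A$ from Lemma B.2 and put
$$M=L'+A^*A+\tfrac12(LA+A^*L).$$
Since $\int A\,d\nu=0$ and $\Gamma(L')=0$, we have $\Gamma(\int M\,d\nu)=\mathsf C(A)\le\kappa I$. Define Hermitian constants $N_0,N_1$ by
$$N_0=\kappa I,\qquad (1-\vartheta)N_0+\vartheta N_1=\int M\,d\nu .$$
Then $\Gamma(N_1)\le\kappa I$.

On the line $\operatorname{Re}z=j$, the function $N_j-M(j+iy)$ is a finite sum $\sum_\omega e^{i\omega y}f_{j,\omega}$ with $f_{j,-\omega}=f_{j,\omega}^*$. We match it on both lines by $G+G^*$, where
$$G(z)=B(z)+(z-\vartheta)C,\qquad B(z)=\sum_\omega e^{\omega z}b_\omega,\qquad C=C^*.$$
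For $\omega>0$ this requires $e^{\omega j}b_\omega+e^{-\omega j}b_{-\omega}^*=f_{j,\omega}$ for $j=0,1$, which is an invertible linear system. A Hermitian $b_0$ and $C$ match the frequency $0$.

The function $G+G^*$ is bounded and harmonic, and its $\nu$-mean is zero. Hence $G(\vartheta)$ is anti-Hermitian. Subtracting it, we may assume $B(\vartheta)=0$. Set
$$X_\theta(z)=e^{\theta^2(z-\vartheta)C}\big(T_\theta^{1/2}+\theta A(z)+\theta^2B(z)\big).$$
The factor $e^{i\theta^2yC}$ is unitary, and $A,B$ are bounded. So, uniformly on $\operatorname{Re}z=j$,
$$X_\theta^*X_\theta=I+\theta(L+A+A^*)+\theta^2N_j+O(|\theta|^3).$$
The linear term vanishes for $j=0$ and lies in $\ker\Gamma$ for $j=1$. ∎

*Proof of Theorem 4.2(a).* For $\alpha>1$, apply (F2) to
$$f(z)=\Big(\bigotimes_iX_{\theta_i}(z)\Big)\tau_n^{z/2},$$
with powers taken on the support. Equations (5) and (6) and Lemma B.3 give
$$D_\alpha(\rho_x\|\rho_{x'})\le\frac{\alpha}{\alpha-1}\sum_i\big(\kappa\theta_i^2+O(|\theta_i|^3)\big).$$
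The error constant depends only on the gate, $\alpha$ and $\kappa$. Choose $\kappa<(\alpha-1)c/2$ and then $\theta_0$ small.

For $\alpha=1$, Lemma B.1 gives $\alpha'>1$ with $\alpha'J_{\alpha'}<c$. Now use $D_1\le D_{\alpha'}$. ∎

### B.2 Proof of Theorem 4.2(b) and Supporting Lemmas

Fix $\rho>0$ and a purification $\psi$ on $AR$, and put $\Phi=V\psi$. For an operator $Y$ on $BR$, let
$$N_Y=(I-VV^*)YV .$$
This is the part of $Y$ that sees noise created by the gate. The first lemma finds output operators whose noise mirrors the components $L_r$.

**Lemma B.4.** There are operators $Y_r$ on $BR$ with $Y_r^*=Y_{1/r}$ and $N_{Y_r}\psi=\sqrt r\,L_r\Phi$.

*Proof.* We solve the two equations $N_Y\psi=r^{1/2}L_r\Phi$ and $N_{Y^*}\psi=r^{-1/2}L_r^*\Phi$. Both right sides lie in $\ker V^*$, and the system is linear in $Y$ once the second equation is conjugated.

A linear relation among the left sides is a pair $\zeta,\zeta'\in\ker V^*$ with
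$$\langle\zeta,Y\Phi\rangle+\langle Y^*\Phi,\zeta'\rangle=0\qquad\text{for all }Y.$$
View vectors as matrices with rows indexed by $BR$ and columns by $E$. The relation reads $\Phi\zeta^*+\zeta'\Phi^*=0$. Since $\tau>0$, the matrix $\Phi$ has full column rank. In vector notation it follows that $\zeta=a\Phi$ and $\zeta'=-a^*\Phi$ for an operator $a$ on $E$.

Now $0=V^*\zeta=\Gamma(a)\psi$ and $\rho>0$, so $a\in\mathcal K$. Evaluated on the right sides, the relation gives
$$r^{1/2}p(a,L_r)-r^{-1/2}q(a,L_r),$$
which is zero by (3). So a solution $Y_r$ exists. Replace it by $(Y_r+Y_{1/r}^*)/2$. ∎

The next lemma removes all other fluctuations by entangling many gates.

**Lemma B.5.** There is a sequence of circuits, called blocks, with the following properties. A block applies $\ell$ gates in parallel and outputs $\varrho_\theta$ when every feature equals $\theta$. It has output operators $\hat Y_r=\hat Y_{1/r}^*$ such that, along the sequence,
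$$\operatorname{Tr}\varrho_0\hat Y_r=0,\qquad \operatorname{Tr}\varrho_0\hat Y_r^*\hat Y_{r'}\to q_r\mathbf 1_{r=r'},\qquad \ell^{-1/2}\operatorname{Tr}\dot\varrho\,\hat Y_r\to\sqrt{p_rq_r}.$$
Moreover, $\liminf g_\alpha(\dot\varrho)/\ell\ge J_\alpha(\rho)$ for $1\le\alpha\le\infty$.

*Proof.* Let $f$ be a probability density on the pure states of $AR$, relative to the invariant measure, with $\sqrt f$ smooth. Put
$$\Omega=\Big(\int f(\psi')\,|\psi'\rangle\langle\psi'|^{\otimes\ell}d\psi'\Big)^{1/2}.$$
The block input is the vectorization of $\Omega$ on $(AR)^\ell R'$. Its marginal on one copy of $AR$ is $\bar\psi=\int f(\psi')|\psi'\rangle\langle\psi'|\,d\psi'$.

For $X$ on $AR$, write $X^{[\ell]}=\sum_iX^{(i)}$, and let $X'$ be the transpose of $X^{[\ell]}$ acting on $R'$. We claim that
$$\|(X^{[\ell]}-X')\Omega\|=\|[X^{[\ell]},\Omega]\|_2=O(1)\quad\text{uniformly in }\ell. \tag{10}$$
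It suffices to treat Hermitian $X$. Let $f_t$ be $f$ rotated by $e^{itX}$. By (F4) and homogeneity,
$$\big\|e^{itX^{[\ell]}}\Omega e^{-itX^{[\ell]}}-\Omega\big\|_2^2\le\int\big(\sqrt{f_t}-\sqrt f\big)^2=O(t^2).$$
Dividing by $t^2$ and letting $t\to0$ proves (10).

Put $X_r=V^*Y_rV$ and $\hat Y_r=\ell^{-1/2}(Y_r^{[\ell]}-X_r')$. These operators have mean zero. By (10),
$$\hat Y_rV^{\otimes\ell}\Omega=\ell^{-1/2}\sum_i\big(V^{\otimes(i-1)}\otimes N_{Y_r}\otimes V^{\otimes(\ell-i)}\big)\Omega+O(\ell^{-1/2}).$$
Terms with different $i$ are orthogonal, because $V^*N_Y=0$. So the second moments tend to $\operatorname{Tr}\bar\psi N_{Y_r}^*N_{Y_{r'}}$ as $\ell\to\infty$.

The mean of $X_r'$ does not depend on $\theta$. Using (2) and $V^*LV=0$, we get
$$\ell^{-1/2}\operatorname{Tr}\dot\varrho\,\hat Y_r=\operatorname{Tr}\bar\psi\,(LV)^*N_{Y_r}.$$
Let $f$ concentrate at $\psi$, with $\ell$ growing fast enough. Lemma B.4 gives the stated limits.

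For small $\theta$ the support of $\varrho_\theta$ is constant, since $T_\theta$ is invertible. Completing the square shows that, for every operator $W$,
$$\sum_{j,k}\frac{|\dot\varrho_{jk}|^2}{t\varrho_j+(1-t)\varrho_k}\ge2\operatorname{Re}\operatorname{Tr}\dot\varrho W-t\operatorname{Tr}\varrho_0WW^*-(1-t)\operatorname{Tr}\varrho_0W^*W .$$
Take
$$W=\sqrt\ell\sum_r\frac{\sqrt{p_rq_r}}{tp_r+(1-t)q_r}\hat Y_r .$$
The right side, divided by $\ell$, tends to $\sum_rp_rq_r/(tp_r+(1-t)q_r)$ uniformly in $t\in[0,1]$. Integrate against $\pi_\alpha$. ∎

*Proof of Theorem 4.2(b).* Part (a) gives the upper bound. For the lower bound, run $N=\lfloor n/\ell\rfloor$ copies of a fixed block, with every shift equal to $\mu/\sqrt n$. By (F1) and (F3), the divergence tends to $\alpha\mu^2g_\alpha(\dot\varrho)/(2\ell)$. Apply Lemma B.5 and take the supremum over $\rho$. ∎

*Proof of Corollary 4.3.* We split the shift between the two noise sources, as in [22]. Let $f$ be the density of $N(0,\sigma^2I)$, and let $\rho^0_x$ be the output without Gaussian noise. For $0\le t\le1$,
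$$\rho_x=\int f(\xi-t\theta)\,\rho^0_{x'+\xi+(1-t)\theta}\,d\xi,\qquad \rho_{x'}=\int f(\xi)\,\rho^0_{x'+\xi}\,d\xi .$$
Let $1<\alpha<\infty$. Joint convexity and homogeneity of $Q_\alpha$, together with Theorem 4.2, give
$$\frac1{v_\alpha}\le\frac{t^2}{\sigma^2}+\frac{(1-t)^2}{v_\alpha^0}.$$
Take $t=\sigma^2/(\sigma^2+v_\alpha^0)$. If $v_\alpha^0=0$, then $t=1$ and the second term is absent. The orders $1$ and $\infty$ follow by continuity. ∎

*Proof of Corollary 4.4.* The support condition gives a unique $T_\theta\ge0$ with $T_0=I$, $\Gamma(T_\theta)=I$ and the expansion in (2). For $x'=0$, the proofs above use nothing else about the gate. Theorem 4.2(a) gives the upper bound, and repeating a block from Lemma B.5 gives the lower bound. ∎

### B.3 Proof of Theorem 4.5

*Upper bound.* Apply the optimal test, Markov's inequality and (F1) to obtain $\mathrm{HS}_\varepsilon\le e^{(\alpha-1)(D_\alpha-\varepsilon)}$. Insert Theorem 4.2, use $J_\alpha\le J_\infty$, and minimize over $\alpha>1$.

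*Lower bound.* Fix a block with $g:=g_\infty(\dot\varrho)>0$, and restrict to the support of $\varrho=\varrho_0$. Write
$$\hat T=\varrho^{-1/2}\varrho_\theta\varrho^{-1/2}=I+\theta\Lambda+O(\theta^2).$$
Put $\theta=\mu/\sqrt n$, $N=\lfloor n/\ell\rfloor$, $\gamma=e^\varepsilon$, and
$$Y=(\varrho^{-1/2})^{\otimes N}\big(\varrho_\theta^{\otimes N}-\gamma\varrho^{\otimes N}\big)_+(\varrho^{-1/2})^{\otimes N}.$$
Then $Y\ge0$, $Y+\gamma\ge\hat T^{\otimes N}$ and $\operatorname{Tr}\varrho^{\otimes N}Y\le\delta_n$. Inversion reverses the operator order, so the test $M=Y(Y+\gamma)^{-1}$ satisfies
$$\operatorname{Tr}\varrho^{\otimes N}M\le\delta_n,\qquad I-M\le\gamma(\hat T^{-1})^{\otimes N}. \tag{11}$$

We next find a state that $M$ accepts with constant probability. Define $X_{jk}=m_\infty(\varrho_j,\varrho_k)\Lambda_{jk}$. Then $\operatorname{Tr}X=0$ and $\operatorname{Tr}X\Lambda=g$. Since $m_1(p,q)m_\infty(p,q)=pq$, we also have $g_1(X)=g$.

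Fix $s>0$ and put
$$\chi=\varrho+k\theta X,\qquad k=\frac{\ell(\varepsilon+2s)}{\mu^2g}.$$
This is a state for large $n$. Because $\operatorname{Tr}\varrho\hat T=1$,
$$\operatorname{Tr}\chi\hat T^{-1}=1+\theta^2(\operatorname{Tr}\varrho\Lambda^2-kg)+O(\theta^3).$$
Thus $\gamma(\operatorname{Tr}\chi\hat T^{-1})^N\to\exp(-2s+\mu^2\operatorname{Tr}\varrho\Lambda^2/\ell)$. For small $\mu$ and then large $n$, (11) gives $\operatorname{Tr}\chi^{\otimes N}M\ge1-e^{-s}$.

Data processing for the test $M$ now gives, for every $\alpha>1$,
$$\delta_n\ge(1-e^{-s})^{\alpha/(\alpha-1)}e^{-ND_\alpha(\chi\|\varrho)} .$$
By (F3), $ND_\alpha(\chi\|\varrho)\to\alpha\mu^2k^2g_\alpha(X)/(2\ell)$. Therefore
$$\liminf_{\mu\to0}\ \mu^2\liminf_n\ln\delta_n\ge-\frac{\alpha\ell(\varepsilon+2s)^2g_\alpha(X)}{2g^2}.$$
As $\alpha\to1$ and $s\to0$, the right side tends to $-\varepsilon^2\ell/(2g)$. By Lemma B.5, $g/\ell$ can be made larger than any number below $J_\infty$. ∎

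### B.4 Proof of Theorem 4.6

Choose $e_0,e_1\in\mathbb R^2$ with $\|e_0\|^2=u$, $\|e_1\|^2=w$ and $\langle e_0,e_1\rangle=\lambda$. Add orthonormal vectors $f_0,f_1$ orthogonal to both, omitting either one if its coefficient below is zero. Then
$$V|0\rangle=|0\rangle e_0+\sqrt{1-u}\,|1\rangle f_0,\qquad V|1\rangle=|1\rangle e_1+\sqrt{1-w}\,|0\rangle f_1 .$$
Let $\mathfrak B=M_2\oplus\mathbb C\oplus\mathbb C$ be the corresponding block-diagonal algebra.

The operator $h$ equals $\frac12$ on $e_0,f_0$ and $-\frac12$ on $e_1,f_1$. So $L$ is supported on the first block, with $\langle e_j,Le_j\rangle=0$ and $\langle e_0,Le_1\rangle=i\lambda$. It spans the antisymmetric matrices in $\mathfrak B$, and $L^2=\lambda^2/(uw-\lambda^2)$ on that block.

*Reduction by symmetry.* A $Z$-rotation of the input acts on the three blocks by the phases $1,e^{-i\theta},e^{i\theta}$. Conjugation by these phases preserves $\mathcal K$ and $L$. By concavity we may therefore take $\rho=\operatorname{diag}(s,1-s)$. Then $\tau\in\mathfrak B$ is real, and $\operatorname{Tr}\tau L^2=\mathsf R_s$.

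Averaging over the phases projects $\mathcal K$ onto $\mathcal K_0=\mathcal K\cap\mathfrak B$, orthogonally for both $p$ and $q$. So every $L_r$ lies in $\mathcal K_0$.

On $\mathcal K_0$, the form $(q-p)(a,b)=\operatorname{Tr}a^*[\tau,b]$ has rank at most two. Hence at most one pair $\{r,1/r\}$ with $r\neq1$ occurs.

Transposition preserves $\mathcal K_0$ and exchanges $p$ and $q$. So $L_1$ is antisymmetric, which forces $L_1=0$ or $L_1=L$. In both cases,
$$J_\alpha(\rho)=\mathsf R_s\,m_\alpha(1+\beta,1-\beta)\qquad\text{for some }\beta\in[0,1).$$
In particular, $J_{1/2}(\rho)=\mathsf R_s(1-\beta^2)$.

*Computing $\beta$.* Use the unit vectors $\tilde e_0=e_0+\sqrt{1-u}\,f_0$ and $\tilde e_1=e_1+\sqrt{1-w}\,f_1$. An element $a\in\mathfrak B$ lies in $\mathcal K_0$ exactly when $a\tilde e_j\perp\tilde e_j$ for both $j$, and
$$p(a,a)=s\|a\tilde e_0\|^2+(1-s)\|a\tilde e_1\|^2 .$$
If also $a+a^*=2L$, then
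$$2|\lambda|\le|\langle e_1,a\tilde e_0\rangle|+|\langle e_0,a\tilde e_1\rangle|\le\sqrt{w-\lambda^2}\,\|a\tilde e_0\|+\sqrt{u-\lambda^2}\,\|a\tilde e_1\| .$$
By Cauchy–Schwarz, $p(a,a)\ge\mathsf S_s$.

For equality, define $a\in\mathcal K_0$ by
$$a\tilde e_0=-\frac{ic}{s}(e_1-\lambda\tilde e_0),\qquad a\tilde e_1=\frac{ic}{1-s}(e_0-\lambda\tilde e_1),\qquad c\in\mathbb R.$$
Its entries are imaginary, so $a+a^*$ is antisymmetric. A suitable $c$ makes it $2L$, and all the inequalities above are then equalities. By (7), $J_{1/2}(\rho)=\mathsf S_s$, so $\beta=\beta_s$.

If $u=w$, then $J_\alpha(\rho)$ is concave and symmetric under $s\leftrightarrow1-s$. So $s=\frac12$ is optimal. ∎

### B.5 Proof of Theorem 4.7

Take $s=\frac12$ and first suppose $\beta>0$. Let $\mathsf a$ be the annihilation operator of the mode, and put
$$Q=\sqrt\beta(\mathsf a+\mathsf a^*),\qquad P=-i\sqrt\beta(\mathsf a-\mathsf a^*),$$
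$$W(\xi)=e^{i(\xi_1Q+\xi_2P)},\qquad \mathsf T=e^{\mu\sqrt{\mathsf R}\,Q-\mu^2\mathsf R/2}.$$
In $\phi_0$, the pair $(Q,P)$ has the second-moment matrix
$$\Sigma=\begin{pmatrix}1&i\beta\\-i\beta&1\end{pmatrix}.$$
For complex linear combinations $\Xi_j$ of $Q$ and $P$, the Gaussian moment formula is
$$\langle e^{\Xi_1}\cdots e^{\Xi_k}\rangle=\exp\Big(\tfrac12\sum_j\langle\Xi_j^2\rangle+\sum_{j<j'}\langle\Xi_j\Xi_{j'}\rangle\Big). \tag{12}$$
In $\phi_\mu$, the mean of $Q$ is shifted by $\mu\sqrt{\mathsf S}$.

We also have $\phi_\mu=\phi_0^{1/2}\mathsf T\phi_0^{1/2}$. Indeed, $\phi_0\propto r^{-\mathsf a^*\mathsf a}$ with $r=\frac{1+\beta}{1-\beta}$. Both sides have trace one and are proportional to $e^{t\mathsf a^*}\phi_0e^{t\mathsf a}$ with $t=\mu\sqrt{\mathsf R\beta/r}$.

*Step 1: a central limit theorem uniform over circuits.* Put
$$a_1=L/\sqrt{\mathsf R},\qquad a_2=-i(L_r-L_r^*)/\sqrt{\mathsf R}.$$
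These Hermitian elements of $\mathcal K_0$ satisfy $\operatorname{Tr}\tau a_ja_k=\Sigma_{jk}$. Each $\Gamma(a_ja_k)$ is diagonal, because $a_ja_k\in\mathfrak B$.

The unitary that swaps $e_0\leftrightarrow e_1$ and $f_0\leftrightarrow f_1$ implements the bit flip. It preserves $\tau$ and $\mathcal K$ and negates $L$, so it negates $a_1$ and $a_2$. Hence
$$\Gamma(a_ja_k)=\Sigma_{jk}I. \tag{13}$$

Consider any sequence of circuits and $\mu$-adjacent inputs. By appending gates whose outputs are ignored, we may assume $\|\theta\|_2=\mu$ and $\|\theta\|_\infty\to0$. Put
$$\mathbf W(\xi)=\bigotimes_ie^{i\theta_i(\xi_1a_1+\xi_2a_2)/\mu}.$$
A fixed word in the $\mathbf W(\xi)$ and $\mathbf T$ is a tensor product $\bigotimes_iZ_i$. By (2) and (13),
$$\Gamma(Z_i)=(1+c\theta_i^2)I+O(|\theta_i|^3),\qquad \|\Gamma(Z_i^*Z_i)\|\le1+O(\theta_i^2).$$
By (12), $e^{c\mu^2}$ is the expectation in $\phi_0$ of the same word in the $W(\xi)$ and $\mathsf T$.

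Let $z_i=\langle\Psi,(Z_1\otimes\dots\otimes Z_i)\Psi\rangle$. The isometries after gate $i$ cancel in this expression, and gate $i$ contributes $\Gamma(Z_i)$. By (6), the remaining vectors have bounded norm. So
$$z_i=(1+c\theta_i^2)z_{i-1}+O(|\theta_i|^3).$$
The expectation of the word therefore tends to $e^{c\mu^2}$, whatever the circuits are.

*Step 2: upper bound.* Let $M_n$ be tests on $O$, and take limits along any free ultrafilter. By Step 1, the inner products among $\mathbf T\Psi$ and the vectors $\mathbf W(\xi^1)\cdots\mathbf W(\xi^k)\Psi$ converge. Their limits are the Hilbert–Schmidt inner products among $\mathsf T\phi_0^{1/2}$ and the $W(\xi^1)\cdots W(\xi^k)\phi_0^{1/2}$.

The last family has dense span, since $\phi_0$ is faithful and the Weyl operators act irreducibly. So the forms $\langle\cdot,M_n\cdot\rangle$ define, in the limit, an operator between $0$ and $I$ on the Hilbert–Schmidt space.

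Each $M_n$ commutes with every $\mathbf W(\xi)$. The limit operator therefore commutes with left multiplication by every $W(\xi)$, and so it is right multiplication by some $0\le M\le I$. By (4),
$$\lim\operatorname{Tr}M_n(\rho_x-e^\varepsilon\rho_{x'})=\operatorname{Tr}\big[\phi_0^{1/2}(\mathsf T-e^\varepsilon)\phi_0^{1/2}M\big]\le\mathrm{HS}_\varepsilon(\phi_\mu\|\phi_0).$$

*Step 3: lower bound.* For a block from Lemma B.5 with $\rho=I/2$, put
$$\hat Q=(\hat Y_r+\hat Y_r^*)/\sqrt{\mathsf R},\qquad \hat P=i(\hat Y_r-\hat Y_r^*)/\sqrt{\mathsf R}.$$
Along the sequence of blocks, their second-moment matrix tends to $\Sigma$. The derivatives of their means, divided by $\sqrt\ell$, tend to $\sqrt{\mathsf S}$ and $0$.

On $N=\lfloor n/\ell\rfloor$ copies, let $\hat W(\xi)=\big(e^{i(\xi_1\hat Q+\xi_2\hat P)/\sqrt N}\big)^{\otimes N}$. Let $n\to\infty$ first, and then move along the sequence of blocks. Expanding each tensor factor to second order shows that the expectation of any word in the $\hat W(\xi)$ converges. The limit is its value in $\phi_0$ when $\theta=0$, and its value in $\phi_\mu$ when $\theta=\mu/\sqrt n$.

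Let $U$ be a self-adjoint finite combination of Weyl operators, and let $\hat U$ be the same combination of the $\hat W(\xi)$. Let $f$ clip real numbers to $[0,1]$. The operators $\hat U$ are uniformly bounded. By polynomial approximation, the acceptance probabilities of the test $f(\hat U)$ converge to those of $f(U)$ under both inputs.

By Kaplansky's density theorem, the operators $f(U)$ are strongly dense among all tests. Hence $\liminf_n\delta_n\ge\mathrm{HS}_\varepsilon(\phi_\mu\|\phi_0)$.

If $\beta=0$, then $L=L_1$ and $\mathsf R=\mathsf S$. Drop $P$ and $a_2$, let $Q$ be a standard normal variable, and take $\hat Q=\hat Y_1/\sqrt{\mathsf R}$. The three steps then apply on $L^2(\phi_0)$, where the multiplication algebra is its own commutant. ∎

### B.6 Proof of Proposition 4.8

Take $a\in\mathcal K$ with $a+a^*=2L$, and put $\mathbf a=\sum_i\Delta_ia^{(i)}$. By (4), the probability of the outcome $M_k$ has derivative $\operatorname{Re}\langle\Psi,M_k\mathbf a\Psi\rangle$. By Cauchy–Schwarz, the Fisher information is at most $\|\mathbf a\Psi\|^2$.

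The vectors $a^{(i)}\Psi$ are orthogonal, because the later of two gates contributes $\Gamma(a)=0$. Hence
$$\|\mathbf a\Psi\|^2=\|\Delta\|_2^2\operatorname{Tr}\bar\rho\,\Gamma(a^*a),$$
where $\bar\rho$ averages the gate inputs with weights proportional to $\Delta_i^2$. Minimize over $a$ using (7). If $\bar\rho$ is singular, first mix in a vanishing amount of the maximally mixed state. This gives the bound $J_{1/2}\|\Delta\|_2^2$.

Finally, $1/\cosh s\le s/\sinh s$ gives $m_{1/2}\le m_1\le m_\alpha$, and the first inequality is strict unless $p=q$. For $u=w$,
$$\beta^2=\frac{\lambda^2(1-u)}{u(u-\lambda^2)},$$
which vanishes exactly when $u=1$. ∎
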